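\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Nu}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries Neural network estimates for projection pursuit with the optimal rate of convergence and linear computing time}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Let a regression function on $\R^d$ be a sum of $r$ ridge functions of smoothness $p$. Braun, Kohler and Krzy\.zak constructed a neural network estimate with $L_2$ error of order $(\log n)^3n^{-2p/(2p+1)}$ by solving more than $n^{rd/(2p+1)}$ linear equation systems. We remove the logarithmic factor under the same assumptions and with fewer systems. Our main result is that, under a weak condition on the design, the polynomial number of systems is unnecessary. If the design has a density which is positive almost everywhere on a bounded connected open set and zero outside, then for $p\ge1$ a polylogarithmic number of systems gives the exact rate $n^{-2p/(2p+1)}$. For $p>1$ the total computing time is $O(n)$, for all fixed $r$ and $d$. Nothing is assumed about the directions, and nothing but smoothness about the ridge functions. We also show that for statistical query procedures the exponent of the cost must grow with $d$ if either $p\ge1$ or the condition on the design is dropped.

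\section{Introduction}

Neural networks can circumvent the curse of dimensionality in nonparametric regression. Most theorems of this kind, however, concern estimates which are expensive or impossible to compute. This article deals with the cost of computing a rate optimal network in the projection pursuit model.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed with values in $\R^d\times\R$, where $d\ge2$. From the first $n$ pairs we want to construct an estimate $m_n$ of $m(x)=\EXP\{Y|X=x\}$ with a small $L_2$ error $\int|m_n(x)-m(x)|^2\PROB_X(dx)$. Smoothness is measured as usual.

\begin{definition}
Let $p=q+s$ with $q\in\N_0$ and $0<s\le1$. We call $g:\R\to\R$ \textbf{$(p,C)$-smooth} if $g^{(q)}$ exists and $|g^{(q)}(u)-g^{(q)}(v)|\le C|u-v|^s$ for all $u,v\in\R$.
\end{definition}

For functions of $d$ variables with smoothness $p$ the minimax rate is $n^{-2p/(2p+d)}$ (Stone (1982)). In the projection pursuit model of Friedman and Stuetzle (1981) the dimension disappears from the rate. We use this model under the following assumptions.
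\begin{itemize}
\item[(A1)] $\|X\|\le A$ a.s.\ and $\EXP\{e^{c_1Y^2}\}\le c_2$ for some $A\ge1$ and $c_1,c_2>0$.
\item[(A2)] $m(x)=\sum_{l=1}^r g_l(a_l^Tx)$ with unit vectors $a_l\in\R^d$ and $(p,C)$-smooth functions $g_l$.
\end{itemize}
The model contains univariate regression, so its minimax rate is not faster than $n^{-2p/(2p+1)}$.

Dimension-free rates for nonlinear least squares estimates were obtained by Chen (1991), for at most $d$ terms, and in Section 22.3 of Gy\"orfi et al.\ (2002). Ga\"iffas and Lecu\'e (2007) reached the exact rate for $r=1$ by aggregation, and Baraud and Birg\'e (2014) treated general composite functions by model selection. Kohler and Krzy\.zak (2024) obtained dimension-free rates for over-parametrized networks trained by stochastic gradient descent.

Closest to the present article is Theorem 2 of Braun, Kohler and Krzy\.zak (2019); see Braun et al.\ (2024) for the journal version. They draw $r$ directions at random, fix the inner weights of a network accordingly, and find the output weights from a linear equation system. Under (A1) and (A2) they prove that
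\begin{equation}\label{old}
(\log n)^2\,n^{\frac{rd}{2p+1}}\ \text{ repetitions give an error of order }\ (\log n)^3\,n^{-\frac{2p}{2p+1}}.
\end{equation}
The same power of $n$ appears in the number of restarts of the gradient descent estimate of Braun, Kohler and Walk (2019), where $p\le1$. Thus the dimension has moved from the exponent of the error to the exponent of the computing time.

Fast procedures are known in other situations. For $r=1$, Lanteri, Maggioni and Vigogna (2022) attain the optimal rate up to logarithms in time $O(n\log n)$, under conditions of monotonicity type on the link and further conditions on the distribution. Wu and Maggioni (2026) treat a nonlinear index model with vector-valued responses in nearly quadratic time. For sums of ridge functions, Peng, Zhu and Xie (2026) analyze first order methods and prove convergence to a stationary point, but no bound on the $L_2$ error.

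We ask whether the optimal rate can be reached in a time whose exponent depends neither on $r$ nor on $d$. Our answer has three parts.
\begin{itemize}
\item Under (A1) and (A2) alone, our first estimate has error $O(n^{-2p/(2p+1)})$ and needs fewer systems than (\ref{old}). If $p>1$ and the directions are identifiable in a weak local sense, its expected computing time is $O(n)$ (Theorem \ref{th1}).
\item Our second estimate always stops after $O(n)$ operations if $p>1$, and after $n(\log n)^{O(1)}$ operations if $p=1$. Under a positivity condition on the design it has error $O(n^{-2p/(2p+1)})$ for \emph{every} $m$ in the model. The directions may be linearly dependent or equal, and $r$ may exceed $d$. For $p<1$ the exponent $rd/(2p+1)$ in (\ref{old}) becomes $r(d-1)(1-p)/(2p+1)$ (Theorem \ref{th2}).
\item For statistical query procedures, an exponent free of $d$ is impossible if $p<1$, and it is impossible for every $p$ if the design is unrestricted (Theorem \ref{th3}).
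\end{itemize}

The main point is that a sum of ridge functions whose directions are wrong by an angle $\delta$ misses $m$ by at least a constant times $\delta$, whatever its univariate functions are (Lemma \ref{growth}). For Lipschitz functions there is a matching upper bound. Hence a search on finer and finer grids needs to keep only a few candidates on each grid, and for $p>1$ it needs only a vanishing fraction of the data.

Several ingredients come from earlier work. The network building blocks are those of Braun, Kohler and Krzy\.zak (2019), and so is the idea of absorbing the error of a direction by multiplying hat functions with polynomials in $x$. Elimination on nested grids is standard in global optimization; see, e.g., Munos (2011). Annihilating ridge functions by derivatives or differences is classical; see Diaconis and Shahshahani (1984) and Pinkus (2015), and Yuan (2011) for identifiability. To remove the logarithm we adapt the leave-one-out argument of Forster and Warmuth (2002) and Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy (2021). Since (A1) allows an unbounded conditional variance, we combine it with a Faber--Schauder type expansion. Theorem \ref{th3} uses the orthogonality argument of Blum et al.\ (1994), repeated on infinitely many scales as in the individual lower bounds in Chapter 3 of Gy\"orfi et al.\ (2002).

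We write $\|\cdot\|$ for the Euclidean norm, $x^\alpha$ for the monomial with multi-index $\alpha$ and degree $|\alpha|$, and $\operatorname{vol}$ for Lebesgue measure. We set $T_\beta z=\max\{-\beta,\min\{z,\beta\}\}$, $z_+=\max\{z,0\}$, $\Lambda(z)=(1-|z|)_+$ and
\[
\gamma=\min\{p,1\},\qquad \kappa=r(d-1).
\]
The space of polynomials on $\R^d$ of total degree at most $2r-2$ is $\mathcal P$. The letter $c$ denotes positive constants which do not depend on $n$ and may change from line to line. Computing time is the number of arithmetic operations, comparisons, roundings and memory accesses. The numbers $d$, $r$ and $p$ are fixed and known, while $A$, $C$, $c_1$ and $c_2$ are unknown. Throughout, $n$ is sufficiently large, and ties are broken by a fixed rule.

Sections \ref{se2} and \ref{se3} present the two estimates, Section \ref{se4} the lower bounds, and Section \ref{se5} the proofs.

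\section{An estimate with the optimal rate for every design}\label{se2}

Set $n'=\lfloor n/2\rfloor$, let $J$ be the largest integer with $2^{J(2p+1)}\le n'$, and set $M=2^J$. Then $M/n$ and $M^{-2p}$ are both of order $n^{-2p/(2p+1)}$. We take directions from the $d$ faces $\{b\in[-1,1]^d:b^{(i)}=1\}$, $i=1,\dots,d$. Every line through the origin meets one of them.

\subsection{Definition of the network architecture}

Let $0\le\rho\le r$ and let $\bb=(b_1,\dots,b_\rho)$ be a tuple of directions. The \emph{features} of $\bb$ are the monomials in $\mathcal P$ and the functions
\begin{equation}\label{feat}
2^{-jp}\,x^\alpha\,(2^jb_l^Tx-k)^\nu\,\Lambda(2^jb_l^Tx-k),
\end{equation}
where $1\le l\le\rho$, $0\le j\le J$, $k\in\Z$, $\nu\in\N_0$ and $|\alpha|+\nu\le q$. We call $j$ the level of the feature.

Let $\sigma(u)=1/(1+e^{-u})$, $L=\max\{q,2r-2\}$ and $R=n^{4L+5}$. As in Braun, Kohler and Krzy\.zak (2019), set
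\begin{align*}
f_{id}(u)&=4R\,\sigma(u/R)-2R,\\
f_{sq}(u)&=\frac{R^2}{\sigma''(1)}\big(\sigma(1+2u/R)-2\sigma(1+u/R)+\sigma(1)\big),\\
f_{mult}(u,v)&=\big(f_{sq}(u+v)-f_{sq}(u-v)\big)/4,\\
f_{ReLU}(u)&=f_{mult}(f_{id}(u),\sigma(Ru)),\\
f_{hat}(u)&=f_{ReLU}(u+1)-2f_{ReLU}(u)+f_{ReLU}(u-1).
\end{align*}
Each feature has the form $\varphi=w\,\Lambda(u_0)\,u_1\cdots u_L$ with $0<w\le1$ and affine functions $u_i$ of $x$. Here missing factors are set to $1$, and $u_0=0$ for a monomial. Define
\[
y_0=f_{hat}(u_0),\qquad y_i=f_{mult}\big(y_{i-1},f_{id}^{\circ(i+1)}(u_i)\big),\qquad \varphi^{net}=w\,y_L,
\]
where $f_{id}^{\circ i}$ is the $i$-fold composition. Then $\varphi^{net}$ is a feedforward network with activation function $\sigma$, with $L+2$ hidden layers and with a bounded number of neurons.

\subsection{Definition of the output weights}

For given $\bb$, let $\hat\theta(\bb)$ minimize
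\begin{equation}\label{ridge}
\sum_{i=1}^{n'}\Big|Y_i-\sum_\varphi\theta_\varphi\varphi(X_i)\Big|^2+\sum_\varphi\theta_\varphi^2,
\end{equation}
where $\varphi$ runs through the features of $\bb$. Set
\[
\hat f_\bb=\sum_\varphi\hat\theta_\varphi(\bb)\,\varphi,\qquad
\hat f^{net}_\bb=\sum_\varphi\hat\theta_\varphi(\bb)\,\varphi^{net}.
\]
A feature which vanishes at all data points gets weight zero and is never formed. In the analysis we may therefore restrict (\ref{feat}) to $|k|\le2^j\sqrt dA+1$. This leaves at most $c2^j$ features of level $j$ and at most $cM$ features in all.

The minimizer solves one linear equation system, which can be set up and solved in time
\begin{equation}\label{cost}
O(n+M^3).
\end{equation}
Indeed, $\Lambda(2^ju-k)=\sum_{k'}\Lambda(2^{j-J}k'-k)\Lambda(Mu-k')$. So each feature is an explicit linear combination of monomials in $\mathcal P$ and functions $x^\alpha\Lambda(Mb_l^Tx-k')$ with $|\alpha|\le q$. At any point only a bounded number of these functions is nonzero. Their empirical inner products with each other and with $Y$ therefore cost $O(n+M^2)$. The change of basis and the solution cost $O(M^3)$. For $p\ge1$ we have $M^3\le n$.

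\subsection{Choice of the directions}\label{search}

Divide each of the $d$ faces into $2^{j(d-1)}$ congruent cubes, and let $\G_j$ be the set of their centers. Inclusion of cubes defines children and ancestors of these points, and componentwise of tuples. For $\bb\in\G_j^\rho$ let $\mathcal U_j(\bb)$ be the linear span of $\mathcal P$ and the indicators of the sets $\{x:k\le2^jb_l^Tx<k+1\}$, $k\in\Z$, $l\le\rho$. Set
\[
n_j=\lceil2^{j(2\gamma+1)}\rceil,\qquad
Q_j(\bb)=\min_{F\in\mathcal U_j(\bb)}\frac1{n_j}\sum_{i=1}^{n_j}|Y_i-F(X_i)|^2.
\]
On $\{\|x\|\le A\}$ the dimension of $\mathcal U_j(\bb)$ is at most $c2^j$. Hence $Q_j(\bb)$ is obtained from one linear equation system in time $O(n_j+8^j)=O(8^j)$.

Let $\lambda_n=(\log n)^2$, and let $J^*$ be the largest $j\le J+\lceil\log_2\lambda_n\rceil$ with $n_j\le n'$. Then $J^*=J$ for $p\le1$, and $J^*=J+\lceil\log_2\lambda_n\rceil$ for $p>1$.

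\medskip\noindent\textbf{Search with $\rho$ directions.} Start with $\B_0=\G_0^\rho$. For $j=1,\dots,J^*$ let $\mathcal C_j$ be the set of children of the elements of $\B_{j-1}$, and keep
\[
\B_j=\Big\{\bb\in\mathcal C_j:\ Q_j(\bb)\le\min_{\bb'\in\mathcal C_j}Q_j(\bb')+\lambda_n^2\,4^{-j\gamma}\Big\}.
\]
The output is the set of ancestors in $\G_J^\rho$ of the elements of $\B_{J^*}$.

\medskip\noindent\textbf{Selection from a list $\LL$.} Let $\beta_n=\lceil\log n\rceil$ and $n''=\lfloor n'/\beta_n\rfloor$. Choose $(\hat\bb,\hat\beta)\in\LL\times\{1,\dots,\beta_n\}$ to minimize
\[
\sum_{i=n'+1}^{n'+n''}\big|T_{\beta_n}Y_i-T_\beta\hat f_\bb(X_i)\big|^2,
\]
and set
\begin{equation}\label{est}
m_n=T_{\hat\beta}\hat f^{net}_{\hat\bb}.
\end{equation}
This is a truncated network with $L+2$ hidden layers and $O(M)$ neurons. One evaluation of $\hat f_\bb$ takes time $O(\log n)$, so (\ref{cost}) bounds the whole cost per element of $\LL$.

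\subsection{Rate of convergence and computing time}

Let $f_X$ be the density of the absolutely continuous part of $\PROB_X$.

\begin{definition}
An open ball $B\subset\R^d$ is \textbf{regular} if $f_X>0$ almost everywhere on $B$ in case $p\ge1$, and if $\operatorname{ess\,inf}_Bf_X>0$ in case $p<1$. A term $g(a^Tx)$ is \textbf{visible} if there is a regular ball $B$ such that the restriction of $g$ to the interval $a^TB$ is not a polynomial of degree at most $2r-2$.
\end{definition}

We denote by $I_n$ the total number of linear equation systems solved.

\begin{theorem}\label{th1}
Assume (A1) and (A2). Define $m_n$ by (\ref{est}), where $\LL$ is the output of the search with $r$ directions.

\noindent\textbf{a)} For $n$ sufficiently large, $I_n\le c(\log n)^{2\kappa}n^{r(d-1)/(2p+1)}$ and
\begin{equation}\label{rate}
\EXP\int|m_n(x)-m(x)|^2\PROB_X(dx)\le c\cdot n^{-\frac{2p}{2p+1}}.
\end{equation}
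The constant and the required size of $n$ depend only on $d,r,p,C,A,c_1,c_2$ and a bound on $|g_l^{(i)}(0)|$ $(l\le r,\ 0\le i\le q)$.

\noindent\textbf{b)} If in addition no two of the $a_l$ are parallel and all $r$ terms are visible, then
\[
\EXP I_n\le c\,(\log n)^{2\kappa+1}\,n^{\frac{r(d-1)(1-p)_+}{2p+1}}.
\]
The expected computing time is $O(n)$ for $p>1$ and $O(n(\log n)^{2\kappa})$ for $p=1$.
\end{theorem}

\noindent\textbf{Remark 1.} Part a) improves both quantities in (\ref{old}) under the same assumptions, and (\ref{rate}) is the minimax rate. In part b) the design is arbitrary outside $r$ balls, which may be small and are unknown.

\section{Extension to a prescribed computing time}\label{se3}

If some terms vanish, coincide or are polynomials of low degree, the search can keep many candidates. We now remove all conditions on the terms and make the time bound deterministic.

\subsection{Choice of the directions}

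Set $W_n=(\log n)(\lambda_nM^{1-\gamma})^\kappa$. Let the list $\LL$ initially consist of the empty tuple. For each $\rho=1,\dots,r$ run the search with $\rho$ directions, and abandon it as soon as $|\B_j|>W_n$. From each completed search add to $\LL$ one element of the output if $p>1$, and the whole output if $p\le1$. Define $m_n$ by (\ref{est}). For $p>1$, problem (\ref{ridge}) is thus solved at most $r+1$ times.

\subsection{Rate of convergence and computing time}

\begin{theorem}\label{th2}
Assume (A1), (A2) and
\begin{itemize}
\item[(A3)] there is a connected union $\Omega$ of regular balls whose closed convex hull contains the support of $X$.
\end{itemize}
Then for $n$ sufficiently large the estimate of this section satisfies
\[
\EXP\int|m_n(x)-m(x)|^2\PROB_X(dx)\le c\cdot n^{-\frac{2p}{2p+1}}.
\]
With probability one,
\[
I_n\le c\,(\log n)^{2\kappa+2}\,n^{\frac{r(d-1)(1-p)_+}{2p+1}},
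\]
and the computing time is at most $c\,n$ for $p>1$ and at most $c\,n(\log n)^{2\kappa+1}$ for $p=1$.
\end{theorem}

\noindent\textbf{Remark 2.} For $p\ge1$, (A3) holds for every density which is positive almost everywhere on a bounded connected open set and zero outside. The density need not be continuous, bounded, or bounded away from zero, and the boundary of the set is arbitrary. For example, if $p=2$, $r=4$ and $d=6$, then (\ref{old}) asks for more than $n^{4.8}$ systems, while Theorem \ref{th2} needs $O(n)$ operations in all.

\medskip\noindent\textbf{Remark 3.} Theorem \ref{th1}~b) and Theorem \ref{th2} are asymptotic statements about a fixed distribution of $(X,Y)$. The time bound in the former and the error bound in the latter depend on this distribution through the constant in Lemma \ref{growth}. Moreover, each candidate has up to $2^{r(d-1)}$ children, so the constants in the time bounds grow at least exponentially in $rd$.

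\section{Limits of fast estimation}\label{se4}

We examine the roles of $p\ge1$ and (A3) in the statistical query model of Kearns (1998). Let $\omega,\tau\ge0$. For each $n$, an \emph{$(\omega,\tau)$-query procedure} chooses at most $n^\omega$ measurable functions $\phi:\R^d\times\R\to[-1,1]$, adaptively and possibly at random. For each $\phi$ it receives an \emph{admissible answer}, that is, a number within $n^{-\tau}$ of $\EXP\phi(X,Y)$. It then returns a function $m_n$. The accuracy of a sample mean corresponds to $\tau=1/2$.

\begin{theorem}\label{th3}
Let $p,C>0$ and let an $(\omega,\tau)$-query procedure be given. In each of the cases below there are a distribution satisfying (A1) and (A2), with $r=1$ and $Y\in\{-1,1\}$, and admissible answers such that
\[
\limsup_{n\to\infty}\ n^{\frac{2p}{2p+1}}\,\EXP\int|m_n(x)-m(x)|^2\PROB_X(dx)=\infty.
\]
\textbf{a)} $p<1$ and $\omega+2\tau<\frac{(d-1)(1-p)}{2p+1}$. Here $X$ can be taken to have a continuous density on $[0,1]^d$ with values in $[1/2,2]$, and the term can be taken visible.

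\noindent\textbf{b)} $p$ is arbitrary and $\omega+2\tau<\frac{d-1}{2p+1}$. Here $X$ can be taken uniformly distributed on a compact subset of $[0,1]^d$ of volume at least $0.99$.
\end{theorem}

\noindent\textbf{Remark 4.} The distribution does not depend on $n$, just as in Theorem \ref{th2}. For $r=1$ the exponents in a) and b) agree, up to the summand $2\tau$, with those of $I_n$ in Theorem \ref{th2} and Theorem \ref{th1}~a), respectively. For $r>1$ a factor $r$ remains between them. Theorem \ref{th3} concerns query procedures only and is not a lower bound for all algorithms.

\section{Proofs}\label{se5}

In Subsections \ref{s51}--\ref{s54} we assume (A1) and
\begin{equation}\label{rep}
m(x)=P(x)+\sum_{l=1}^\rho g_l(a_l^Tx),
\end{equation}
with $0\le\rho\le r$, $P\in\mathcal P$, unit vectors $a_l$ and $(p,C)$-smooth $g_l$. For a unit vector $a$ and $b\ne0$, and for a tuple $\bb$ of $\rho$ directions, set
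\[
\delta(a,b)=\min_{\vartheta\in\R}\|a-\vartheta b\|,\qquad
D(\bb)=\min_\pi\max_{l\le\rho}\delta(a_l,b_{\pi(l)}).
\]
Here $\pi$ runs through the permutations, and $D=0$ for the empty tuple. We have $D(\bb)\le1$. If $b$ lies on a face, the minimizing $\vartheta$ satisfies $|\vartheta|\le1$. Furthermore,
\begin{equation}\label{count}
\big|\{\bb\in\G_j^\rho:D(\bb)\le t\}\big|\le c\,(1+2^jt)^{\rho(d-1)}.
\end{equation}
This is trivial for $t>1/2$. For $t\le1/2$ let $b,b'$ lie on the same face, with $\|a-\vartheta b\|\le t$ and $\|a-\vartheta'b'\|\le t$. Then $|\vartheta|\ge1/(2\sqrt d)$, and the common coordinate $1$ gives $|\vartheta-\vartheta'|\le2t$. Hence $|\vartheta|\,\|b-b'\|_\infty\le4t$, which proves (\ref{count}). In particular, for fixed $K>0$ the set
\[
\Nu_K=\{\bb\in\G_J^\rho:D(\bb)\le K/M\}
\]
has a bounded number of elements.

\subsection{Approximation results for neural networks}\label{s51}

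\begin{lemma}\label{net}
For all features and all $\|x\|\le A$ we have $|\varphi^{net}(x)-\varphi(x)|\le c\,n^{-2}$. Consequently
\[
\EXP\max_\bb\sup_{\|x\|\le A}|\hat f_\bb^{net}(x)-\hat f_\bb(x)|^2\le c\,n^{-2},
\]
where the maximum is over all tuples of at most $r$ elements of $\G_J$.
\end{lemma}

\begin{proof}
We have $|f_{id}(u)|\le|u|$ and $|u\sigma(Ru)-u_+|\le1/R$. Taylor's formula gives $|f_{id}(u)-u|\le cu^2/R$ and $|f_{mult}(u,v)-uv|\le c(|u|+|v|)^3/R$. On $\{\|x\|\le A\}$ all affine factors satisfy $|u_i|+1\le V$ with $V=cn$.

Let $e_i=|y_i-\Lambda(u_0)u_1\cdots u_i|$. Since $\Lambda(u)=(u+1)_+-2u_++(u-1)_+$, we get $e_0\le cV^3/R$. As long as $e_{i-1}\le1$, we get $e_i\le Ve_{i-1}+cV^{3L}/R$. By induction, $e_i\le cV^{4L+3}/R\le cn^{-2}$ for $i\le L$.

Comparison with $\theta=0$ in (\ref{ridge}) yields $\|\hat\theta(\bb)\|^2\le\sum_{i\le n'}Y_i^2$. By the Cauchy--Schwarz inequality, the expectation in the lemma is at most $cM\cdot n\cdot n^{-4}$.
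\end{proof}

\subsection{Approximation of a projection pursuit model by piecewise polynomials}

\begin{lemma}\label{approx}
Fix $K>0$. For every $\bb\in\Nu_K$ there are weights $\theta_\varphi$ with
\[
\sum_\varphi\theta_\varphi^2\le cM\quad\text{and}\quad
\sup_{\|x\|\le A}\Big|m(x)-\sum_\varphi\theta_\varphi\varphi(x)\Big|\le cM^{-p}.
\]
\end{lemma}

\begin{proof}
The polynomial $P$ is a fixed combination of features. So it suffices to treat one term $g(a^Tx)$ and one direction $b$, with $\|a-\vartheta b\|\le K/M$ and $|\vartheta|\le1$. Let $P_{j,k}$ be the Taylor polynomial of degree $q$ of $g$ at $\vartheta k2^{-j}$, so that
\begin{equation}\label{taylor}
|g(u)-P_{j,k}(u)|\le C|u-\vartheta k2^{-j}|^p.
\end{equation}
For $j\le J$ set $F_j(x)=\sum_kP_{j,k}(a^Tx)\Lambda(2^jb^Tx-k)$. Write $a^Tx=2^{-j}(\vartheta k+z)$, where
\begin{equation}\label{z}
z=\vartheta\,(2^jb^Tx-k)+2^j(a-\vartheta b)^Tx,\qquad \|2^j(a-\vartheta b)\|\le K.
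\end{equation}
If $\|x\|\le A$ and $\Lambda(2^jb^Tx-k)\neq0$, then $|z|\le1+KA$. The hat functions sum to one, so (\ref{taylor}) gives $|F_J(x)-g(a^Tx)|\le cM^{-p}$.

From $P_{j-1,k}=P_{j,2k}$ and $\Lambda(u)=\frac12\Lambda(2u+1)+\Lambda(2u)+\frac12\Lambda(2u-1)$ we obtain
\[
F_j(x)-F_{j-1}(x)=\sum_{k\text{ odd}}\Big(P_{j,k}-\tfrac12P_{j,k-1}-\tfrac12P_{j,k+1}\Big)(a^Tx)\,\Lambda(2^jb^Tx-k).
\]
The first factor of each summand is a polynomial in $z$ of degree at most $q$. By (\ref{taylor}) it is bounded by $c2^{-jp}$ for $|z|\le1$, so its coefficients are bounded by $c2^{-jp}$. Substituting (\ref{z}) shows that on $\{\|x\|\le A\}$ the difference $F_j-F_{j-1}$ is a combination of the features of level $j$ with weights bounded by a constant.

The same holds for $F_0$, because $g,\dots,g^{(q)}$ are bounded on compact sets. Summing over the levels represents $F_J$ with at most $cM$ bounded weights.
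\end{proof}

\subsection{A lower bound for the error caused by wrong directions}

Define $\Gamma(\bb)\ge0$ by
\[
\Gamma(\bb)^2=\inf_F\int\min\{1,|m(x)-F(x)|^2\}\,\PROB_X(dx).
\]
The infimum is over all $F(x)=\tilde P(x)+\sum_{k=1}^\rho h_k(b_k^Tx)$ with $\tilde P\in\mathcal P$ and Borel functions $h_k:\R\to\R$.

\begin{lemma}\label{growth}
Let $\rho\ge1$. If no two of the $a_l$ in (\ref{rep}) are parallel and all $\rho$ terms are visible, then there is $c>0$ such that $D(\bb)\le c\,\Gamma(\bb)$ for all $\bb$.
\end{lemma}

\begin{proof}
Write $\Delta_vh(x)=h(x+v)-h(x)$ for functions of one or several variables. We may assume $D(\bb)>0$.

\emph{Step 1: choice of a term.} By compactness there is $\eta\in(0,1]$ such that no $b\ne0$ satisfies $\delta(a_l,b)<\eta$ for two different $l$. In particular $\delta(a_l,a_{l'})\ge\eta$ for $l\ne l'$. We claim that for some $l$, after renumbering the $b_k$,
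\begin{equation}\label{far}
\delta(a_l,b_1)\ge\eta D(\bb),\qquad \delta(a_l,b_k)\ge\eta\quad(k=2,\dots,\rho).
\end{equation}
The $\rho$ sets $\{k:\delta(a_l,b_k)<\eta\}$ are disjoint. If one of them is empty, take the corresponding $l$. Otherwise each consists of a single index $\pi(l)$, and $\pi$ is a permutation. Then take an $l$ which maximizes $\delta(a_l,b_{\pi(l)})$; this maximum is at least $D(\bb)$. The claim follows.

Write $a=a_l$ and $g=g_l$. All constants below depend on $\bb$ only through $l$.

\emph{Step 2: a difference of $g$ which grows linearly.} Let $B$ be a regular ball showing that the term is visible. Choose a strictly smaller concentric open ball $B'$ such that $g$ is still not a polynomial of degree at most $2r-2$ on $a^TB'$. Choose $t_0>0$ such that $(2r-1)t_0/\eta$ is less than the difference of the radii.

There is $t\in(0,t_0]$ for which $G=\Delta_t^{2r-2}g$ is not constant on $a^TB'$. Otherwise the distributional derivative of $t^{-(2r-2)}\Delta_t^{2r-2}g$ would vanish on this interval for all such $t$. Letting $t\to0$ would give $g^{(2r-1)}=0$ there in the sense of distributions, a contradiction.

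The continuous function $G(a^Tx)$ is not constant on the diameter of $B'$ in direction $a$. So its distributional derivative in direction $a$ does not vanish on $B'$, and there is $\phi\in C_c^\infty(B')$ with $\int G(a^Tx)\,a^T\nabla\phi(x)\,dx\ne0$. Therefore the function
\[
z\mapsto\int G(a^Tx+z)\phi(x)\,dx=\int G(a^Tx)\phi(x-za)\,dx
\]
has a nonzero derivative at $0$. Using also the continuity of $G$, we find $c_3>0$ and $z_0\in(0,t]$ such that for $0<z\le z_0$
\begin{equation}\label{lin}
\int_{B'}|(\Delta_zG)(a^Tx)|\,dx\ge2c_3z\qquad\text{and}\qquad\sup_{x\in B'}|(\Delta_zG)(a^Tx)|\le1.
\end{equation}

\emph{Step 3: annihilation of all other terms.} For $b$ not parallel to $a$, let $a^\perp$ be the component of $a$ orthogonal to $b$ and set $w(b)=a^\perp/\|a^\perp\|^2$. Then $b^Tw(b)=0$, $a^Tw(b)=1$ and $\|w(b)\|=1/\delta(a,b)$. Put $z=z_0D(\bb)$ and let $v_1,\dots,v_{2r-1}$ be the vectors
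\[
z\,w(b_1),\qquad t\,w(b_k)\ \ (2\le k\le\rho),\qquad t\,w(a_{l'})\ \ (l'\ne l),
\]
together with $2(r-\rho)$ copies of $ta$. By (\ref{far}) each has norm at most $t/\eta$. Hence $x+v_S\in B$ for $x\in B'$ and every subset sum $v_S=\sum_{i\in S}v_i$.

The operator $\Delta_{v_1}\cdots\Delta_{v_{2r-1}}$ annihilates $\mathcal P$, all functions of any $b_k^Tx$, and all functions of any $a_{l'}^Tx$ with $l'\neq l$. So for every $F$ in the definition of $\Gamma$,
\[
\Delta_{v_1}\cdots\Delta_{v_{2r-1}}(m-F)(x)=(\Delta_zG)(a^Tx).
\]
Since $u\mapsto\min\{1,|u|\}$ is subadditive, the second part of (\ref{lin}) gives
\begin{equation}\label{vert}
|(\Delta_zG)(a^Tx)|\le\sum_{S\subseteq\{1,\dots,2r-1\}}\min\{1,|(m-F)(x+v_S)|\}\qquad(x\in B').
\end{equation}

\emph{Step 4: passage to $\PROB_X$.} For $\varepsilon>0$ let $E=\{x\in B:f_X(x)\ge\varepsilon\}$, and let $B''$ be the set of $x\in B'$ with $x+v_S\in E$ for all $S$. Then $\operatorname{vol}(B'\setminus B'')\le2^{2r-1}\operatorname{vol}(B\setminus E)$.

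If $p<1$, this bound is zero for small $\varepsilon$. If $p\ge1$, it tends to zero with $\varepsilon$, and $|(\Delta_zG)(a^Tx)|\le cz$ on $B'$ because $g$ is locally Lipschitz continuous. In both cases we can fix $\varepsilon$, independently of $z$ and the $v_i$, such that $B'\setminus B''$ contributes at most $c_3z$ to the integral in (\ref{lin}). Integrating (\ref{vert}) over $B''$ yields
\[
c_3z_0D(\bb)\le2^{2r-1}\int_E\min\{1,|m-F|\}\,dx\le\frac{2^{2r-1}}{\varepsilon}\int\min\{1,|m-F|\}\,d\PROB_X.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Auxiliary results}\label{s54}

We use two results from Gy\"orfi et al.\ (2002).
\begin{itemize}
\item[(F1)] (Theorem 11.2, combined with Theorems 9.4 and 9.5.) Let $\mathcal V$ be a linear space of functions of dimension at most $v$, where $v\geq1$. Let $\|\cdot\|_N$ be the empirical $L_2$ norm on $X_1,\dots,X_N$. With an absolute constant $c$, for $0<\varepsilon\le1$,
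\[
\PROB\big\{\exists h\in\mathcal V:\ \|T_1h\|_{L_2(\PROB_X)}>2\|T_1h\|_N+\varepsilon\big\}\le(c/\varepsilon)^{cv}e^{-N\varepsilon^2/288}.
\]
For $\varepsilon>1$ the event is empty.
\item[(F2)] (Theorem 7.1.) Let a response and all members of a fixed finite set $\mathcal F$ of functions be bounded in absolute value by $\beta$, and let $m^\circ$ be the regression function. A minimizer $\hat f\in\mathcal F$ of the empirical $L_2$ risk on $N$ observations satisfies
\[
\EXP\int|\hat f-m^\circ|^2d\PROB_X\le2\min_{f\in\mathcal F}\int|f-m^\circ|^2d\PROB_X+\frac{c\beta^2(1+\log|\mathcal F|)}{N}.
\]
\end{itemize}

\begin{lemma}\label{elim}
Let $\rho\ge1$ be as in (\ref{rep}). With probability at least $1-cn^{-\kappa-3}$, the search of Subsection \ref{search} with $\rho$ directions has the following properties.

\noindent\textbf{a)} Its output contains an element of $\Nu_{\sqrt d}$.

\noindent\textbf{b)} Under the assumptions of Lemma \ref{growth}, $|\B_j|\le c(\lambda_nM^{1-\gamma})^\kappa$ for all $j\le J^*$. If moreover $p>1$, the output is contained in $\Nu_K$ for a constant $K$.
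\end{lemma}

\begin{proof}
Set $\epsilon_i=Y_i-m(X_i)$, $S_j=n_j^{-1}\sum_{i\le n_j}\epsilon_i^2$ and $e_j(\bb)=\min_{F\in\mathcal U_j(\bb)}\|F-m\|_{n_j}$. We first show that with the stated probability, for all $1\le j\le J^*$ and $\bb\in\G_j^\rho$,
\begin{align}
|Q_j(\bb)-S_j-e_j(\bb)^2|&\le\tfrac12e_j(\bb)^2+c(\log n)^2\,4^{-j\gamma},\label{dev1}\\
\Gamma(\bb)&\le2e_j(\bb)+c\sqrt{\log n}\ 2^{-j\gamma}.\label{dev2}
\end{align}
Since $2^{J^*}\le n$, there are at most $cn^\kappa$ pairs $(j,\bb)$.

The function $m$ is bounded on the support of $X$, so $\EXP e^{c_1\epsilon_i^2/2}\le c$. By Markov's inequality, with probability at least $1-cn^{-\kappa-3}$ we have $\EXP\{e^{c_1\epsilon_i^2/2}|X_i\}\le n^{\kappa+4}$ for all $i\le n$. Condition on such values of $X_1,\dots,X_n$. The $\epsilon_i$ are then independent and centered. By Jensen's inequality the conditional mean of $\exp(c_1\epsilon_i^2/(2(\kappa+4)\log n))$ is at most $e$, so they are sub-Gaussian with variance parameter $c\log n$. For any unit vector $u$, the noise vector $\epsilon=(\epsilon_i)_{i\le n_j}$ therefore satisfies $|u^T\epsilon|>t$ with conditional probability at most $2\exp(-t^2/(c\log n))$.

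Let $\Pi$ be the orthogonal projection of $\R^{n_j}$ onto the vectors of values of the functions in $\mathcal U_j(\bb)$, and let $\mathbf m=(m(X_i))_{i\le n_j}$. Then $\|(I-\Pi)\mathbf m\|^2=n_je_j(\bb)^2$ and
\[
n_j\big(Q_j(\bb)-S_j-e_j(\bb)^2\big)=2\epsilon^T(I-\Pi)\mathbf m-\|\Pi\epsilon\|^2.
\]
Apply the tail bound, with $t$ a large multiple of $\log n$, to an orthonormal basis of the range of $\Pi$ and to the direction of $(I-\Pi)\mathbf m$. Take a union bound over these vectors and all $(j,\bb)$. The right-hand side is then bounded in absolute value by $\frac12n_je_j(\bb)^2+c2^j(\log n)^2$. As $2^j/n_j\le4^{-j\gamma}$, this gives (\ref{dev1}).

For (\ref{dev2}) apply (F1) to the span of $m$ and $\mathcal U_j(\bb)$, with $N=n_j$ and $\varepsilon=c_4\sqrt{\log n}\,2^{-j\gamma}$. The probability of failure is at most $\exp((c-c_4^2/288)2^j\log n)$. For large $c_4$ another union bound gives (\ref{dev2}).

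Now assume (\ref{dev1}) and (\ref{dev2}). Write $a_l=\vartheta_la_l^*$ with $a_l^*$ on a face and $|\vartheta_l|\le1$. Choose nested cubes containing $a_l^*$, and let $\bb_j^*=(b^*_{j,l})_l\in\G_j^\rho$ consist of their centers. For $\|x\|\le A$,
\[
\big|a_l^Tx-\vartheta_l2^{-j}\lfloor2^j(b_{j,l}^*)^Tx\rfloor\big|\le c2^{-j}.
\]
Each $g_l$ is H\"older continuous with exponent $\gamma$ on compact sets, so $e_j(\bb_j^*)\le c2^{-j\gamma}$. By (\ref{dev1}), for all $\bb\in\G_j^\rho$,
\begin{equation}\label{comp}
Q_j(\bb)-Q_j(\bb_j^*)\ge\tfrac12e_j(\bb)^2-c(\log n)^2\,4^{-j\gamma}.
\end{equation}
For large $n$ we have $c(\log n)^2\le\lambda_n^2$, and induction shows $\bb_j^*\in\B_j$ for all $j\le J^*$. So the output contains $\bb_J^*\in\Nu_{\sqrt d}$, which proves a).

Each $\bb\in\B_j$, $j\ge1$, satisfies $Q_j(\bb)\le Q_j(\bb_j^*)+\lambda_n^24^{-j\gamma}$. From (\ref{comp}), (\ref{dev2}) and Lemma \ref{growth} we conclude
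\[
D(\bb)\le c\,\lambda_n2^{-j\gamma}.
\]
By (\ref{count}), $|\B_j|\le c(\lambda_n2^{j(1-\gamma)})^\kappa$. This gives the asserted bound, because $J^*=J$ when $\gamma<1$. If $p>1$, then $2^{J^*}\ge\lambda_nM$, so $D(\bb)\le c/M$ on $\B_{J^*}$. Passing to the ancestor in $\G_J^\rho$ increases $D$ by at most $\sqrt d/M$.
\end{proof}

Let $\beta^*$ be the smallest positive integer which bounds $|m|$ on $\{\|x\|\le A\}$.

\begin{lemma}\label{loo}
Fix $K>0$. For every $\bb\in\Nu_K$,
\[
\EXP\int|T_{\beta^*}\hat f_\bb-m|^2d\PROB_X\le c\,M/n.
\]
\end{lemma}

\begin{proof}
Consider $N=n'+1$ observations. Let $\Phi$ be the matrix whose $i$-th row contains the features at $X_i$, and set $H=\Phi(\Phi^T\Phi+I)^{-1}\Phi^T$. This matrix is symmetric with eigenvalues in $[0,1)$. We first show
\begin{equation}\label{lev}
\sum_{i\in S}H_{ii}\le c\,|S|^{1/(2p+1)}\qquad\text{for all }S\subseteq\{1,\dots,N\}.
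\end{equation}
Let $S\ne\emptyset$ and let $\Phi_S$ consist of the rows in $S$. Since $\Phi^T\Phi-\Phi_S^T\Phi_S$ is positive semidefinite, the sum is at most $\sum_k\mu_k/(1+\mu_k)$, where $\mu_1\ge\mu_2\ge\dots$ are the eigenvalues of $\Phi_S\Phi_S^T$.

For $j_0\ge0$ split this matrix into the contribution of the monomials and the levels $j\le j_0$, and the contribution of the higher levels. The first part has rank at most $c2^{j_0}$. The second has trace at most $c|S|2^{-2pj_0}$, because at each point only a bounded number of features of level $j$ is nonzero and each is bounded by $c2^{-jp}$. Weyl's inequality gives $\sum_k\min\{1,\mu_k\}\le c2^{j_0}+c|S|2^{-2pj_0}$. Taking $2^{j_0}$ of order $|S|^{1/(2p+1)}$ proves (\ref{lev}).

Let $v(x)=\operatorname{Var}\{Y|X=x\}$. Jensen's inequality gives $\EXP e^{c_1v(X)}\le c_2$. By (\ref{lev}) and Jensen's inequality again,
\begin{equation}\label{var}
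\EXP\sum_iH_{ii}v(X_i)=\int_0^\infty\EXP\sum_{i:v(X_i)>t}H_{ii}\,dt\le c\int_0^\infty\big(Nc_2e^{-c_1t}\big)^{\frac1{2p+1}}dt\le cM.
\end{equation}

Let $\hat f^{(i)}$ be the fit (\ref{ridge}) computed from all observations but the $i$-th. Adding the observation $(X_i,\hat f^{(i)}(X_i))$ does not change this fit. Hence $\hat f^{(i)}(X_i)=H_{ii}\hat f^{(i)}(X_i)+\sum_{k\ne i}H_{ik}Y_k$. With $\mathbf m=(m(X_i))_{i\le N}$ and $\epsilon_k=Y_k-m(X_k)$ this reads
\[
(1-H_{ii})\big(\hat f^{(i)}(X_i)-m(X_i)\big)=(H\mathbf m-\mathbf m)_i+\sum_{k\ne i}H_{ik}\epsilon_k=:Z_i.
\]
By Lemma \ref{approx},
\[
\|H\mathbf m-\mathbf m\|^2\le\min_\theta\big(\|\Phi\theta-\mathbf m\|^2+\|\theta\|^2\big)\le c(NM^{-2p}+M)\le cM.
\]
Together with $\sum_iH_{ik}^2\le H_{kk}$ and (\ref{var}) this yields $\EXP\sum_iZ_i^2\le cM$.

If $H_{ii}\le1/2$, then $|T_{\beta^*}\hat f^{(i)}(X_i)-m(X_i)|\le2|Z_i|$. By (\ref{lev}) there are at most $cM$ other indices, and for these the same quantity is at most $2\beta^*$. By exchangeability,
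\[
\EXP\int|T_{\beta^*}\hat f_\bb-m|^2d\PROB_X=\frac1N\sum_{i=1}^N\EXP|T_{\beta^*}\hat f^{(i)}(X_i)-m(X_i)|^2\le\frac{cM}N.
\]
\end{proof}

\begin{lemma}\label{select}
Let $\LL$ be a nonempty set of tuples of at most $r$ elements of $\G_J$ which depends only on the first $n'$ observations. If $\PROB\{\LL\cap\Nu_K=\emptyset\}\le c/n$ for a fixed $K$, then the estimate (\ref{est}) satisfies (\ref{rate}).
\end{lemma}

\begin{proof}
Let $m^\circ$ be the regression function of $T_{\beta_n}Y$. By (A1),
\[
\int|m^\circ-m|^2d\PROB_X\le\EXP\{Y^21_{\{|Y|>\beta_n\}}\}\le c/n.
\]
Condition on the first $n'$ observations and apply (F2) to the at most $c\beta_nn^\kappa$ functions $T_\beta\hat f_\bb$. Since $\beta^*\le\beta_n$ for large $n$, we get
\begin{align*}
\EXP\int|T_{\hat\beta}\hat f_{\hat\bb}-m|^2d\PROB_X
&\le c\,\EXP\min_{\bb\in\LL}\int|T_{\beta^*}\hat f_\bb-m|^2d\PROB_X+\frac{c(\log n)^4}n\\
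&\le c\sum_{\bb\in\Nu_K}\EXP\int|T_{\beta^*}\hat f_\bb-m|^2d\PROB_X\\
&\qquad+c\,\PROB\{\LL\cap\Nu_K=\emptyset\}+\frac{c(\log n)^4}n.
\end{align*}
The set $\Nu_K$ is deterministic and of bounded size. By Lemma \ref{loo} and $(\log n)^4=o(M)$, the right-hand side is at most $cM/n$. By Lemma \ref{net}, the same bound holds with $\hat f^{net}_{\hat\bb}$ in place of $\hat f_{\hat\bb}$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Representation (\ref{rep}) holds with $P=0$ and $\rho=r$. Lemma \ref{elim}~a) and Lemma \ref{select} give (\ref{rate}). Lemma \ref{growth} is not used here, and all other constants depend only on the quantities listed in the theorem. Furthermore,
\[
I_n\le\sum_{j=1}^{J^*}|\G_j|^r+|\G_J|^r\le c\,2^{J^*\kappa}\le c(\lambda_nM)^\kappa.
\]
This proves a).

For b), note that $|\mathcal C_j|\le2^\kappa|\B_{j-1}|$. Hence $I_n\le c\sum_{j\le J^*}|\B_j|$, and the computing time is at most
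\begin{equation}\label{time}
c\sum_{j=1}^{J^*}|\B_{j-1}|\,8^j+c\,|\LL|\,(n+M^3).
\end{equation}
Both bounds are always at most $cn^{\kappa+3}$. So the exceptional event of Lemma \ref{elim} contributes only a constant to the expectations. Outside this event, Lemma \ref{elim}~b) and $J^*\le c\log n$ give the bound on $I_n$.

If $p=1$, then $8^{J^*}=M^3\le n$, and (\ref{time}) is at most $c\lambda_n^\kappa n$. If $p>1$, the sum in (\ref{time}) is at most $c\lambda_n^{\kappa+3}n^{3/(2p+1)}=o(n)$, and $|\LL|\le|\Nu_K|\le c$. So (\ref{time}) is $O(n)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

By construction every set $\mathcal C_j$ which is formed has at most $cW_n$ elements. Moreover $|\LL|\le rW_n+1$, and $|\LL|\le r+1$ if $p>1$. Thus $I_n\le cW_n\log n$, and the time is at most $cW_n8^{J^*}+c|\LL|(n+M^3)$. The time bounds follow as in the previous proof.

To bound the error, first merge the terms of (A2) which have parallel directions. The resulting univariate functions are $(p,rC)$-smooth. Suppose that a resulting term $g(a^Tx)$ is not visible. Then $g$ is a polynomial of degree at most $2r-2$ on $a^TB$ for each of the regular balls $B$ which form $\Omega$. These open intervals cover $a^T\Omega$, which is an interval because $\Omega$ is connected. So $g$ equals one such polynomial on $a^T\Omega$, and by continuity on its closure. By (A3) this closure contains $a^Tx$ for all $x$ in the support of $X$.

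After a change of $m$ outside the support of $X$, we therefore have (\ref{rep}) for some $\rho\le r$, with visible terms and pairwise non-parallel directions. If $\rho=0$, the empty tuple lies in $\LL\cap\Nu_1$. If $\rho\ge1$, consider the event of Lemma \ref{elim}. For large $n$ we have $c(\lambda_nM^{1-\gamma})^\kappa\le W_n$, so on this event the search with $\rho$ directions is not abandoned. It contributes an element of $\Nu_K$ to $\LL$ for a suitable constant $K$, by part a) of that lemma if $p\le1$ and by part b) if $p>1$. In all cases Lemma \ref{select} gives the assertion. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

We treat both cases together. Since $|m|\le1$, we may truncate the output and assume $|m_n|\le1$. Let $U=[0,1]^d$. A \emph{model} is a triple $(f,g,a)$ in which $a\in\R^d$ has $a^{(1)}=1$, the function $g\in C^\infty(\R)$ has $\|g\|_\infty<1$ and bounded derivatives, and $f$ is a density on $U$ of the following kind.
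\begin{itemize}
\item In case a), $f$ is continuous and $1/2<f<2$.
\item In case b), $f$ is uniform on a compact set $S$ with $\operatorname{vol}(S)>0.99$, and $g'=0$ in a neighborhood of $a^TS$.
\end{itemize}
A model defines the distribution in which $X$ has density $f$ and $Y\in\{-1,1\}$ has regression function $m(x)=g(a^Tx)$.

\emph{Step 1: perturbations of a model.} Fix a model and a sufficiently small $\varepsilon>0$, and let $K\in\N$ be large. Constants may depend on the model and on $\varepsilon$, but not on $K$. In case a) let $\psi(t)=\cos(2\pi t)$. In case b) let $\psi$ be a smooth function with $|\psi|\le1$ and $\psi(t+1/2)=-\psi(t)$ which equals $1$ near $[\varepsilon,1/2-\varepsilon]$. Set
\[
\xi=c_5K^{-p},\qquad\tilde g(t)=g(t)+\xi\psi(Kt).
\]
Here $c_5\in(0,\varepsilon]$ is so small that $\tilde g-g$ is $(p,\varepsilon)$-smooth and its derivatives of orders $0,\dots,q$ are bounded by $\varepsilon$.

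Let $\mathcal V_K$ be the set of all $b\in K^{-1}\Z^d$ with $b^{(1)}=1$ such that $\|b-a\|\le c_6\xi$ in case a), and $\|b-a\|\le c_6$ in case b). Choose $c_6\in(0,\varepsilon]$ so small that the following holds for $b\in\mathcal V_K$.
\begin{itemize}
\item In case a), $|g(b^Tx)-m(x)|\le\varepsilon\xi$ on $U$.
\item In case b), $|g(b^Tx)-m(x)|\le\varepsilon$ on $U$, $g(b^Tx)=m(x)$ on $S$, and $g'=0$ near $b^TS$.
\end{itemize}
Then $|\mathcal V_K|\ge cK^{(d-1)(1-p)}$ in case a), and $|\mathcal V_K|\ge cK^{d-1}$ in case b).

For a $1$-periodic function $\chi$ write $\chi_b(x)=\chi(Kb^Tx)$. Set $m^b(x)=\tilde g(b^Tx)$. In case a) define $u_b(x)=2(m(x)-g(b^Tx))/\xi$ and $\tilde f_b=f\cdot(1+u_b\psi_b)$. Then $|u_b|\le2\varepsilon$ on $U$, and
\begin{equation}\label{pa}
\tilde f_b-f=fu_b\psi_b,\qquad
\tilde f_bm^b-fm=f\,\big(\xi+u_b\,g(b^Tx)\big)\psi_b+f\,\xi u_b\,(\psi_b^2-\tfrac12).
\end{equation}
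In case b) let $w$ be $(1-4\varepsilon)^{-1}$ times the indicator of $[\varepsilon,\frac12-\varepsilon]+\frac12\Z$, and define $\tilde f_b=fw_b$. Then
\begin{equation}\label{pb}
\tilde f_b-f=f\,(w_b-1),\qquad
\tilde f_bm^b-fm=fm\,(w_b-1)+f\,\xi\,w_b\psi_b.
\end{equation}
In both cases let $Z_b=\int_U\tilde f_b$ and $f_b=\tilde f_b/Z_b$.

In case a), $\|f_b-f\|_\infty$ is at most an absolute constant times $\varepsilon$. In case b), $f_b$ is uniform on the compact set $S_b=S\cap\{w_b>0\}$, we have $\operatorname{vol}(S\setminus S_b)\le4\varepsilon$, and $\tilde g'=0$ near $b^TS_b$. So for small $\varepsilon$ we have $Z_b\ge1/2$, and $(f_b,\tilde g,b)$ is again a model. We denote its expectation by $\EXP_b$. Note that $|m^b-m|\le2\varepsilon$ on $U$.

\emph{Step 2: a query distinguishes few perturbations.} Let $\chi$ be a fixed bounded $1$-periodic function with mean zero, and let $h$ be measurable with $|h|\le2$. Let $v_b$ be smooth functions whose partial derivatives of orders $0,\dots,d+1$ are bounded on $[-1,2]^d$, uniformly in $b$ and $K$. We claim that
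\begin{equation}\label{bessel}
\sum_{b\in\mathcal V_K}\Big|\int_Uh\,v_b\,\chi_b\,dx\Big|^2\le c.
\end{equation}
The integer vectors $Kb$ are distinct and have the same nonzero first coordinate, so no two of them are parallel. The $\chi_b$ therefore have disjoint sets of Fourier frequencies and are orthogonal in $L_2(U)$. Multiply $v_b$ by a fixed smooth cutoff function which equals $1$ on $U$ and is supported in $(-1,2)^d$. Fourier expansion gives $v_b(x)=\sum_{k\in\Z^d}\hat v_{b,k}e^{2\pi ik^Tx/3}$ on $U$, with $|\hat v_{b,k}|\le c(1+\|k\|)^{-d-1}$. Now (\ref{bessel}) follows from Bessel's inequality for each function $h(x)e^{2\pi ik^Tx/3}$ and Minkowski's inequality.

Every summand on the right-hand sides of (\ref{pa}) and (\ref{pb}) has the form $fv_b\chi_b$ with such $v_b$ and $\chi$. The derivative bounds for $u_b$ hold because $g$ is smooth and $\|b-a\|\le c_6\xi$. For $y\in\{-1,1\}$ a query can be written as $\phi(x,y)=\phi_0(x)+y\phi_1(x)$ with $|\phi_0|,|\phi_1|\le1$. So (\ref{bessel}) gives $\sum_b|Z_b\EXP_b\phi-\EXP\phi|^2\le c$. The query $\phi=1$ gives $\sum_b|Z_b-1|^2\le c$. Hence, uniformly in $\phi$,
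\begin{equation}\label{few}
\sum_{b\in\mathcal V_K}|\EXP_b\phi-\EXP\phi|^2\le c.
\end{equation}

\emph{Step 3: an output is accurate for few perturbations.} For any measurable $h$, at most $c$ vectors $b\in\mathcal V_K$ satisfy
\begin{equation}\label{acc}
\int_U|h-m^b|^2f_b\,dx\le\xi^2/100.
\end{equation}
In case a), (\ref{acc}) implies $\|(h-m)/\xi-\psi_b\|_{L_2(U)}\le\sqrt2/10+\varepsilon<1/2$. The $\psi_b$ have mutual distance $1$, so this holds for at most one $b$. In case b) put $h_1=T_1((h-m)/\xi)$. On $S_b$ we have $m^b=m+\xi\psi_b$ and $|\psi_b|=1$. Thus (\ref{acc}) implies $\int h_1\psi_bf_b\ge9/10$, and hence $\int h_1f\,w_b\psi_b\ge9/20$. The claim follows from (\ref{bessel}).

\emph{Step 4: one bad sample size.} By the assumption on $\omega+2\tau$ there is $\zeta\in(0,1/(2p+1))$ such that $K=\lfloor n^\zeta\rfloor$ satisfies $n^{\omega+2\tau}=o(|\mathcal V_K|)$. For this $K$ we have $\xi^2n^{2p/(2p+1)}\to\infty$.

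Run the procedure with the exact expectations of the unperturbed model as answers, and fix its internal randomness. By (\ref{few}) and Step 3, all but $cn^{\omega+2\tau}$ vectors $b$ have the following two properties: every answer is within $n^{-\tau}/2$ of $\EXP_b\phi$, and the output violates (\ref{acc}). Averaging over $b$, we find for every large $n$ one vector $b$ which has both properties with probability at least $1/2$.

\emph{Step 5: iteration.} Start with $f=1$ and $a=(1,0,\dots,0)^T$. Let $g$ be a small positive multiple of the sine function in case a), and $g=0$ in case b). Repeated use of Step 4 gives models $(f^{(k)},g^{(k)},a^{(k)})$ with regression functions $m^{(k)}$, parameters $\varepsilon_k$ and $\xi_k$, and sample sizes $N_1<N_2<\dots$ such that $\xi_k^2N_k^{2p/(2p+1)}\ge k$.

Each $\varepsilon_{k+1}$ is chosen after $N_k$ and $\xi_k$. We may therefore let the $\varepsilon_k$ decrease so fast that the following holds.
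\begin{itemize}
\item The $a^{(k)}$ converge to a vector $a$ with $1\le\|a\|\le2$. The $g^{(k)}$ converge uniformly, with their first $q$ derivatives, to a $(p,2^{-p}C)$-smooth function $g$.
\item In case a), the $f^{(k)}$ converge uniformly to a density $f$, and $m(x)=g(a^Tx)$ is not constant on $U$. In case b), they converge in $L_1$ to the uniform density $f$ on the intersection of the decreasing sets $S$, which has volume at least $0.99$.
\item For all $k$,
\[
\|f-f^{(k)}\|_{L_1(U)}+\sup_U|m-m^{(k)}|\le\min\{N_k^{-\tau}/4,\ \xi_k^2/800\}.
\]
\end{itemize}
After normalizing $a$, the limit distribution has the properties stated in the theorem. When we pass from model $k$ to the limit, the expectation of a query changes by at most $N_k^{-\tau}/2$. The $L_2$ error of a function bounded by $1$ changes by at most $\xi_k^2/200$.

For $n=N_k$, answer each query by its expectation in model $k-1$ whenever this is admissible for the limit distribution. In all other cases give the exact answer. With probability at least $1/2$ the run coincides with the run in Step 4 and its output has $L_2$ error at least $\xi_k^2/200$. Hence
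\[
N_k^{\frac{2p}{2p+1}}\,\EXP\int|m_{N_k}(x)-m(x)|^2\PROB_X(dx)\ge\frac k{400}
\]
for all $k$, which proves the theorem. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{BB} Baraud, Y. and Birg\'e, L. (2014). Estimating composite functions by model selection. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50, 285--314.
\bibitem{Bl} Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{Proc. STOC}, 253--262.
\bibitem{BKCK} Braun, A., Kohler, M., Cho, J. and Krzy\.zak, A. (2024). Analysis of the rate of convergence of two regression estimates defined by neural features which are easy to implement. \emph{Electron. J. Statist.} 18, 553--598.
\bibitem{BKK} Braun, A., Kohler, M. and Krzy\.zak, A. (2019). Analysis of the rate of convergence of neural network regression estimates which are easy to implement. arXiv:1912.05436.
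\bibitem{BKW} Braun, A., Kohler, M. and Walk, H. (2019). On the rate of convergence of a neural network regression estimate learned by gradient descent. arXiv:1912.03921.
\bibitem{Ch} Chen, H. (1991). Estimation of a projection-pursuit type regression model. \emph{Ann. Statist.} 19, 142--157.
\bibitem{DS} Diaconis, P. and Shahshahani, M. (1984). On nonlinear functions of linear combinations. \emph{SIAM J. Sci. Statist. Comput.} 5, 175--191.
\bibitem{FW} Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.} 64, 76--102.
\bibitem{FS} Friedman, J. H. and Stuetzle, W. (1981). Projection pursuit regression. \emph{J. Amer. Statist. Assoc.} 76, 817--823.
\bibitem{GL} Ga\"iffas, S. and Lecu\'e, G. (2007). Optimal rates and adaptation in the single-index model using aggregation. \emph{Electron. J. Statist.} 1, 538--573.
\bibitem{GKKW} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
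\bibitem{Ke} Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45, 983--1006.
\bibitem{KK} Kohler, M. and Krzy\.zak, A. (2024). Rate of convergence of over-parametrized deep neural network regression estimates learned by stochastic gradient descent. Preprint, TU Darmstadt.
\bibitem{LMV} Lanteri, A., Maggioni, M. and Vigogna, S. (2022). Conditional regression for single-index models. \emph{Bernoulli} 28. arXiv:2002.10008.
\bibitem{MVZ} Mourtada, J., Va\v{s}kevi\v{c}ius, T. and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. arXiv:2102.12919.
\bibitem{Mu} Munos, R. (2011). Optimistic optimization of a deterministic function without the knowledge of its smoothness. \emph{Adv. Neural Inf. Process. Syst.} 24.
\bibitem{PZX} Peng, Z., Zhu, L. and Xie, Y. (2026). Efficient first-order methods for estimating generalized additive index models. arXiv:2605.29112.
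\bibitem{Pi} Pinkus, A. (2015). \emph{Ridge Functions}. Cambridge University Press.
\bibitem{St} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.
\bibitem{WM} Wu, Y. and Maggioni, M. (2026). The Manifold-Index Model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.
\bibitem{Yu} Yuan, M. (2011). On the identifiability of additive index models. \emph{Statist. Sinica} 21, 1901--1911.
\end{thebibliography}

\end{document}
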